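\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}

\begin{document}

\title{The power of strategic silence\\ in the voter model on reciprocal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We measure the power of agents who may hide their opinions, but can neither lie nor resist persuasion. The setting is an asynchronous game of influence on one binary issue: agents talk in pairs, a listener adopts any opinion shown to her, and everybody outside a given coalition always speaks. We prove that every connected undirected network on $n$ agents, whatever its weights, contains $O_{u,\varepsilon}(\log n)$ agents who can make either opinion the consensus with probability at least $1-\varepsilon$, from every profile in which that opinion has stationary weight at least $u$. If opinions are uniformly random and nobody holds more than half of the weight, some single agent can shift the probability of the outcome by $\Omega(1/\log n)$. Coalitions of bounded size are not always enough: for each $k$ there are arbitrarily large weighted undirected networks in which no $k$ agents can shift it by more than $O_k((\log n)^{-1/16})$. On directed networks a coalition of linear size can be necessary.
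\end{abstract}

\section{Introduction}

A single act of social influence requires a speaker who is willing to show her opinion. A society settles on an opinion only after a great many such acts. One may therefore expect that what a few agents choose to disclose makes little difference to the outcome.

Grandi, Lorini and Perrussel \cite{GLP16} turned disclosure into a game. Their agents reveal or hide their opinions, never lie, and keep being influenced by the agents they trust. A central question of their paper is how the network determines an agent's power. They identify power with having a winning strategy, and observe that this notion is too demanding: it applies essentially when one agent has exclusive control over another. We ask a quantitative version of their question. \emph{How many agents must disclose strategically in order to decide the outcome, when the others speak freely?}

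We answer it for an asynchronous version of their game, in which trust links become active one at a time, at random. With a single speaker, their unanimity rule tells the listener to copy the opinion shown to her, if there is one. When everybody speaks this is the voter model, and an opinion wins with probability equal to the stationary weight of its initial supporters. On a regular graph with $n$ agents, converting $k$ of them at the outset is thus worth $k/n$. We show that their silence can be worth far more. Call a network \emph{reciprocal} if its random walk is reversible, which covers all weighted undirected graphs.

\begin{itemize}
\item Every connected reciprocal network has a coalition of $O_{u,\varepsilon}(\log n)$ agents that can impose either opinion with probability $1-\varepsilon$, from every profile in which that opinion has weight at least $u$ (Theorem~\ref{thm:main}). The coalition depends only on the network, $u$ and $\varepsilon$. Each member simply keeps quiet while she holds the unwanted opinion.
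\item In such a network, with random initial opinions, the power of each agent is bounded below by a ratio of two explicit centralities. For uniformly random opinions some agent has power $\Omega(1/\log n)$, provided no weight exceeds $1/2$ (Theorem~\ref{thm:single}).
\item Neither logarithm can be replaced by a constant. For each $k$ there are arbitrarily large weighted undirected networks in which any $k$ agents have power $O_k((\log n)^{-1/16})$ (Theorem~\ref{thm:lower}).
\item Reciprocity cannot be dropped. In some strongly connected directed networks, from a profile of weight about $1/2$, all coalitions of size $o(n)$ have power $o(1)$ (Proposition~\ref{prop:directed}).
\end{itemize}

The positive results assume nothing about degrees, expansion or the range of the weights. They rest on a property of the place where two independent random walks first meet. Start one walk at $s$ and the other from the stationary distribution, and let $\lambda(s)$ be the probability that they first meet at $s$. We prove that $\sum_s\lambda(s)\le 1+2\ln n$ for every irreducible reversible chain. This lets us sample a small set of agents whose changes of mind account for the fluctuations of the whole society. Silence turns those changes of mind into a drift.

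\subsection*{Related work and paper outline}

Later work on games of influence \cite{GLNP17,GLNP21,BGH17} studies solution concepts on special networks and the complexity of strategic reasoning. The voter model goes back to \cite{CS73,HL75}, and its winning probabilities on weighted graphs are given in \cite{HP01}. It has been manipulated by seeding \cite{ES11} and by zealots, who never change their minds \cite{Mobilia03,Yildiz13}. Variants with biased or concealed opinions, analysed mainly in mean field, appear in \cite{CCTS22,GOG18,KPK26}.

The closest works are the positional Moran process of Brendborg \emph{et al.}\ \cite{BKPRT22} and the positional voter model of Petsinis \emph{et al.}\ \cite{PPK23}, in which one opinion has an advantage at selected nodes. They prove that selecting the best nodes is NP-hard and treat two limits. For vanishing bias they compute the first-order effect, using the coalescent method of Allen \emph{et al.}\ \cite{Allen17}. For infinite bias, on undirected graphs (with self-loops, in the voter case), a selected node that acquires the favoured opinion guarantees its victory. Silence falls under neither limit: it is not a small perturbation, and it does not protect the silent agent. We know of no earlier bound, valid on all reciprocal networks, on the number of such agents needed to control the outcome.

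The literature on meeting walks (see, e.g., \cite{OP18}) mostly concerns the time of the meeting, whereas we need its place. Besides duality \cite{HL75}, we borrow the filling rule for Markov chains \cite{LW95}, sensitivity sampling \cite{LS10}, and perturbed test functions \cite{EK86}.

Section~\ref{sec:model} defines the game. Section~\ref{sec:meeting} studies meeting places. Section~\ref{sec:power} proves the positive results and Section~\ref{sec:limits} the negative ones. Section~\ref{sec:conclusions} lists open problems.

\section{Opinion diffusion}\label{sec:model}

This section sets up the asynchronous game and identifies optimal play.

\subsection{Networks and opinions}

Let $\N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents.

\begin{definition}[influence network]
An \emph{influence network} is a family of rates $q_{ij}\ge0$, with $q_{ii}=0$, whose support is strongly connected. Agent $i$ \emph{consults} agent $j$ at the times of a Poisson process of rate $q_{ij}$, independently for all pairs.
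\end{definition}

The operator $Qf(i)=\sum_jq_{ij}(f(j)-f(i))$ generates a random walk on $\N$. Let $\pi$ be its stationary distribution. We call $\pi_i$ the \emph{weight} of $i$, and write $\pi(f)=\sum_i\pi_if(i)$ and $c_{ij}=\pi_iq_{ij}$.

\begin{definition}[reciprocity]
A network is \emph{reciprocal} if $c_{ij}=c_{ji}$ for all $i$ and $j$.
\end{definition}

\begin{example}
Take a connected undirected graph with edge weights $w_{ij}$ and degrees $d_i=\sum_jw_{ij}$. The rates $q_{ij}=w_{ij}/d_i$ form a reciprocal network with $\pi_i$ proportional to $d_i$. The rates $q_{ij}=w_{ij}$ form one with uniform $\pi$.
\end{example}

\begin{definition}[diffusion]
A \emph{profile} $x\in\{0,1\}^\N$ lists the private opinions. At every moment each agent either shows or hides her opinion. When $i$ consults $j$, she adopts $x_j$ if it is shown and keeps $x_i$ otherwise.
\end{definition}

The unanimous profiles $\zero$ and $\one$ are absorbing. We write $x^i$ for $x$ with coordinate $i$ flipped.

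\subsection{Strategies and power}

\begin{definition}[strategy]
A \emph{strategy} decides, from the past of the whole process, whether to show one's opinion. A \emph{sincere} agent always shows it. A \emph{partisan of $a\in\{0,1\}$} shows it exactly when it equals $a$.
\end{definition}

The partisan strategy is the one used in \cite{GLP16} for fully connected networks. Here it is optimal on every network.

\begin{proposition}\label{prop:nash}
Let the agents of $C$ be partisans of $1$, those of a disjoint set $C'$ partisans of $0$, and the others sincere. From any initial profile, no joint deviation within $C$ raises the probability of reaching $\one$.
\end{proposition}

\begin{proof}
Run the original play $x$ and the deviating play $y$ with the same consultations. We claim that $x\ge y$ throughout. Suppose $i$ consults $j$. If $j$ is sincere then both plays copy coordinate $j$. If $j\in C'$ then both take the minimum of coordinates $i$ and $j$. If $j\in C$ then $x_i$ becomes $\max(x_i,x_j)$, while $y_i$ becomes $y_i$ or $y_j$. Each case preserves the order.
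\end{proof}

By symmetry this is a Nash equilibrium when $C$ wants $\one$, $C'$ wants $\zero$ and the others are indifferent. From now on $C'=\emptyset$.

\begin{definition}[power]
Let $v_C(x)$ be the probability of reaching $\one$ from $x$ when the agents of $C$ are partisans of $1$ and the others are sincere. The \emph{power} of $C$ at $x$ is $v_C(x)-\pi(x)$.
\end{definition}

In this play agent $i$ flips at rate $r_i-b_i$, where
\[
r_i(x)=\sum_{j:\,x_j\ne x_i}q_{ij},\qquad b_i(x)=x_i\sum_{s\in C}q_{is}(1-x_s).
\]
We denote the generator by $\G_C$. By strong connectivity the play ends in $\zero$ or $\one$ almost surely. Since $\pi(x)$ is a martingale for $\G_\emptyset$, we have $v_\emptyset(x)=\pi(x)$. By Proposition~\ref{prop:nash}, $v_C(x)\ge\pi(x)$, and no strategies for $C$ achieve more than $v_C(x)$.

\section{Meeting places}\label{sec:meeting}

In this section and the next the network is reciprocal, and the constants in $O(\cdot)$ are absolute.

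\subsection{Two centralities}

Under $\PP_{i,j}$, let $X$ and $Y$ be independent walks with generator $Q$, started at $i$ and $j$. A subscript $\pi$ indicates a stationary start. Let $\tau=\inf\{t\ge0:X_t=Y_t\}$, $S=X_\tau$ and $m_{ij}(s)=\PP_{i,j}(S=s)$.

\begin{definition}[centralities]
The \emph{meeting centrality} of $s$ is $\mu(s)=\PP_{\pi,\pi}(S=s)$. Her \emph{home centrality} is $\lambda(s)=\PP_{s,\pi}(S=s)$. We put $\Lambda=\sum_s\lambda(s)$.
\end{definition}

Note that $\lambda(s)\ge\pi_s$. For $f:\N\to\mathbb R$ let $\hat f(i,j)=\E_{i,j}f(S)$. This function is symmetric, equals $f$ on the diagonal, and satisfies $Q_2\hat f=0$ off the diagonal, where $Q_2$ is the generator of $(X,Y)$. For $F:\N^2\to\mathbb R$ define
\[
\overline F(i)=\sum_j\pi_jF(i,j),\qquad \|F\|_1=\pi\bigl(\overline{|F|}\bigr),\qquad \|F\|_*=\max_i\overline{|F|}(i).
\]
Stationarity of $\pi$ gives
\begin{equation}\label{eq:rows}
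Q\overline F(i)=\sum_j\pi_j\,Q_2F(i,j).
\end{equation}

\begin{lemma}\label{lem:max}
Let $F=(\hat f)_+$ be the positive part of $\hat f$. Either $F=0$, or $\overline F$ attains its maximum at an agent $i$ with $f(i)>0$. In particular $\PP_{i,\pi}(S=s)\le\lambda(s)$ for all $i$ and $s$.
\end{lemma}

\begin{proof}
By convexity $Q_2F\ge0$ off the diagonal. If $f(i)\le0$ then $F(i,i)=0$, so $Q_2F(i,i)\ge0$ as well. By \eqref{eq:rows}, $\overline F$ is subharmonic outside $\{f>0\}$, and the maximum principle applies. For the last claim let $f$ be the indicator of $s$.
\end{proof}

The next lemma is the source of the logarithm in our results.

\begin{lemma}\label{lem:trace}
$\Lambda\le1+2\ln n$. Moreover $\Lambda\le1+2\max_i(\pi_iq_i)\sum_{k=2}^n1/\gamma_k$, where $q_i=\sum_jq_{ij}$ and $\gamma_2,\dots,\gamma_n$ are the nonzero eigenvalues of $-Q$.
\end{lemma}

\begin{proof}
The operator $Mf=\overline{\hat f}$ has trace $\Lambda$ and fixes constants. Let
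\[
\D(f,g)=-\pi(fQg)=\tfrac12\sum_{i,j}c_{ij}(f(i)-f(j))(g(i)-g(j))
\]
and $\D(f)=\D(f,f)$. The corresponding quadratic form for $Q_2$ is
\[
\D_2(F)=\sum_j\pi_j\D(F(\cdot,j))+\sum_i\pi_i\D(F(i,\cdot)).
\]
By \eqref{eq:rows}, $QMf(i)=\pi_iQ_2\hat f(i,i)$, and therefore $\D(f,Mf)=\D_2(\hat f)$. By the Dirichlet principle, $\D_2(\hat f)\le\D_2(F)$ for every $F$ that equals $f$ on the diagonal. Now let $h_2,\dots,h_n$ be nonconstant and pairwise $\D$-orthogonal. Computing the trace in the basis $1,h_2,\dots,h_n$ gives
\begin{equation}\label{eq:trace}
\Lambda=1+\sum_{k=2}^n\frac{\D_2(\hat h_k)}{\D(h_k)}.
\end{equation}

We choose the $h_k$ by deleting agents one at a time, starting from $B_n=\N$. Given a set $B_k$ of $k\ge2$ agents, consider for each $s\in B_k$ the function
\[
i\mapsto\PP_i(\text{the first visit to }B_k\text{ is at }s).
\]
These $k$ functions sum to $1$. So one of them, say $h_k$ corresponding to $s_k$, has $\pi(h_k)\le1/k$. Put $B_{k-1}=B_k\setminus\{s_k\}$. If $l<k$ then $Qh_l$ vanishes outside $B_{k-1}$, while $h_k$ vanishes on $B_{k-1}$. Hence $\D(h_k,h_l)=0$.

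Write $h=h_k$. For $t\in[0,1]$, a termwise comparison gives
\[
\D(h\wedge t)\le\D(h\wedge t,h)=-t\,\pi_{s_k}Qh(s_k)=t\,\D(h).
\]
The extension $F(i,j)=\min(h(i),h(j))$ therefore satisfies
\[
\D_2(F)=2\sum_j\pi_j\D(h\wedge h(j))\le2\pi(h)\D(h)\le\tfrac2k\,\D(h).
\]
Now \eqref{eq:trace} yields the first bound. For the second, let the $h_k$ be orthogonal eigenfunctions and extend them by zero off the diagonal. Such an extension has $\D_2(F)=2\sum_j\pi_j^2q_jh_k(j)^2$, whereas $\D(h_k)=\gamma_k\pi(h_k^2)$.
\end{proof}

\subsection{Sampling a coalition}

We first show that a walk is unlikely to be met before it has spread out.

\begin{lemma}\label{lem:spread}
For every $i$ and $K>1$, the walk started at $i$ has an almost surely finite randomised stopping time $T_i$ such that, for all $a$ and $t$:
\begin{enumerate}[nolistsep,label=$(\roman*)$]
\item $\PP_i(X_{T_i}=a)\le K\pi_a$;
\item $\PP_i(T_i\le t,\ X_t=a)\le K\pi_a$;
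\item $\PP_{i,\pi}(\tau<T_i)\le4/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a general observation. Let $A_t$ be deterministic sets with $\pi(A_t)\le1/K$, such that each $\{t:a\in A_t\}$ is closed. Let $\sigma_0$ be a stopping time of $X$, and suppose that $\sigma=\inf\{t\ge\sigma_0:X_t\notin A_t\}$ is finite. Then
\begin{equation}\label{eq:swap}
\PP_{i,\pi}(\sigma_0\le\tau<\sigma)\le2/K.
\end{equation}
Indeed, the two walks are exchangeable after $\tau$. Given the event in \eqref{eq:swap}, with probability at least $1/2$ the walk $Y$ stays in the sets $A_t$ after $\tau$ at least as long as $X$ does. In that case $Y_{\sigma-}\in A_\sigma$. But $\sigma$ is independent of the stationary walk $Y$, so this last event has probability at most $1/K$.

Now let $p_t(a)=\PP_i(X_t=a)$, $A_t=\{a:p_t(a)\ge K\pi_a\}$ and $\sigma=\inf\{t\ge0:X_t\notin A_t\}$. This time is finite because $A_t$ is eventually empty.

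Fix finitely many times in $[0,t]$, and consider the event that $X_t=a$ and $X_r\notin A_r$ at one of these times $r$. Split it according to the last such $r$ and the position $a'$ at that time. Since $p_r(a')<K\pi_{a'}$, the Markov property shows that each piece has at most $K$ times its probability under $\PP_\pi$. So the event has probability at most $K\pi_a$. Exhausting the rational times and using right-continuity, we obtain $\PP_i(\sigma\le t,X_t=a)\le K\pi_a$. Thus $(ii)$ holds for any $T_i\ge\sigma$.

From time $\sigma$ on, apply the filling rule. For $r=0,1,\dots$ in turn, a walk that has not stopped and is at $a$ after $r$ further jumps stops with the largest probability that keeps the total probability of stopping at $a$ at most $K\pi_a$. Let $A$ be the set of agents at which this capacity is exhausted. Then $\pi(A)\le1/K$, and the walk stops no later than its first visit outside $A$ from time $\sigma$ on. The resulting time $T_i$ is finite and satisfies $(i)$. Two applications of \eqref{eq:swap}, to $(A_t)$ and to $A$, give $(iii)$.
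\end{proof}

\begin{lemma}\label{lem:split}
Let $K>1$ and $e_i(s)=\PP_{i,\pi}(S=s,\tau<T_i)$.
\begin{enumerate}[nolistsep,label=$(\roman*)$]
\item We have $\sum_se_i(s)\le4/K$ and $e_i(s)\le\lambda(s)$. For every $f$,
\[
\overline{(\hat f)_+}(i)\le K\|(\hat f)_+\|_1+\sum_se_i(s)f_+(s).
\]
\item We can write $m_{ij}=m'_{ij}+m''_{ij}$ with nonnegative terms, where $m'_{ij}\le2K^2\mu$ and $\sum_{i,j,s}\pi_i\pi_jm''_{ij}(s)\le8/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims follow from Lemmas~\ref{lem:spread} and~\ref{lem:max}. The strong Markov property gives
\[
\hat f(i,j)=\E_{i,j}[f(S);\tau<T_i]+\E_{i,j}[\hat f(X_{T_i},Y_{T_i});\tau\ge T_i].
\]
Take positive parts and average over $j$. Under $\PP_{i,\pi}$ the law of $(X_{T_i},Y_{T_i})$ is at most $K\,\pi\otimes\pi$, which proves $(i)$.

For $(ii)$, apply $T_i$ to $X$ and, independently, $T_j$ to $Y$. Let $T=\max(T_i,T_j)$. Conditioning on $X$ and $T_i$, and using parts $(ii)$ and $(i)$ of Lemma~\ref{lem:spread}, we get
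\[
\PP_{i,j}(T_j\le T_i,\ X_T=a,\ Y_T=a')\le K^2\pi_a\pi_{a'}.
\]
The case $T_i\le T_j$ is symmetric. Hence $m'_{ij}(s)=\PP_{i,j}(S=s,\tau\ge T)\le2K^2\mu(s)$. The remainder has average mass $\PP_{\pi,\pi}(\tau<T)\le8/K$.
\end{proof}

We can now select the coalition.

\begin{proposition}\label{prop:sample}
For every $\delta\in(0,1)$ there are a set $C$ of $O(\Lambda\delta^{-3}+\delta^{-8})$ agents and a function $f:\N\to\mathbb R$ such that:
\begin{enumerate}[nolistsep,label=$(\roman*)$]
\item $f(i)=-1$ and $\pi_i\le\delta$ for $i\notin C$;
\item $\pi_sf(s)\le\delta$ for $s\in C$;
\item $\|\hat f\|_*\le\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
It is enough to obtain $28\delta$ in $(iii)$ and then rescale $\delta$. Let $L=\{i:\pi_i\le\delta\}$, $a=\delta^{-3}$ and $b=512\,\delta^{-8}$. Independently for $s\in L$, let $\xi_s=1/p_s$ with probability
\[
p_s=\min\bigl(1,\ a\lambda(s)+b\mu(s)\bigr),
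\]
and $\xi_s=0$ otherwise. Put $\xi_s=0$ outside $L$. Then $g=\xi-1_L$ has mean zero, and $\operatorname{Var}\xi_s\le1/(a\lambda(s)+b\mu(s))$.

Apply Lemma~\ref{lem:split}$(ii)$ with $K=16/\delta^2$. The sum $\sum_sm'_{ij}(s)g(s)$ has variance at most $2K^2/b=\delta^4$. Also $\E|g(s)|\le2$. Therefore $\E\|\hat g\|_1\le\delta^2+16/K=2\delta^2$.

Next use Lemma~\ref{lem:split}$(i)$ with $K=4/\delta$, so that $\sum_se_i(s)\le\delta$. Call $i$ \emph{crowded} if $\sum_{s\ne i}e_i(s)\xi_s>2\delta$. This sum is independent of $\xi_i$ and has mean at most $\delta$. Its variance is at most $\sum_se_i(s)^2/(a\lambda(s))\le\delta^4$. So $i$ is crowded with probability at most $\delta^2$.

Let $\psi_i=0$ if $i$ is crowded and $\psi_i=\xi_i$ otherwise, and put $f=\psi-1_L$. Then
\[
\E\|\hat f\|_1\le2\delta^2+\sum_i\mu(i)\,\E(\xi_i-\psi_i)\le3\delta^2 .
\]
The support of $\psi$ has expected size at most $a\Lambda+b$. Fix an outcome in which this size is at most $2(a\Lambda+b)$ and $\|\hat f\|_1\le6\delta^2$. Let $C$ be the union of the support with $\N\setminus L$, which has fewer than $1/\delta$ elements.

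Property $(i)$ is immediate. We have $\psi_s\le\max(1,\delta^3/\lambda(s))$, and for $s\in L$ both $\pi_s$ and $e_s(s)$ are at most $\min(\delta,\lambda(s))$. Hence $\pi_s\psi_s\le\delta$, which gives $(ii)$, and also $e_s(s)\psi_s\le\delta$.

By Lemma~\ref{lem:max}, to bound $\overline{(\hat f)_+}$ we need only look at agents $i$ with $f(i)>0$. They are not crowded, so $\sum_se_i(s)f_+(s)\le3\delta$. For the negative part, $f\ge-1$ gives $\sum_se_i(s)f_-(s)\le\delta$ at every $i$. Applying Lemma~\ref{lem:split}$(i)$ to $f$ and $-f$, we conclude that $\|\hat f\|_*\le(4/\delta)\|\hat f\|_1+4\delta\le28\delta$.
\end{proof}

\section{Influence network and power}\label{sec:power}

We now return to the game. Fix a coalition $C$ and define
\[
U(x)=\sum_{s\in C}\sum_jc_{sj}(1-x_s)x_j,\qquad
D(x)=\sum_{s\in C}\sum_{j\notin C}c_{sj}x_s(1-x_j).
\]
These are the rates at which members of $C$ flip up and flip down, each flip counted with the member's weight. Let $W(x)=\sum_{i\notin C}\pi_ix_i$. Reciprocity gives
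\begin{equation}\label{eq:drifts}
\G_C\,\pi(x)=\sum_i\pi_ib_i=U,\qquad \G_CW=D,\qquad \sum_{s\in C}\pi_sr_s\le2U+D.
\end{equation}
In the second identity the terms between two outsiders cancel. For the inequality, observe that $\sum_{s\in C}\pi_s(r_s-b_s)=U+D$.

\begin{lemma}\label{lem:Z}
Let $Z(x)=\sum_{i,j}\pi_i\pi_j\hat f(i,j)\,x_i(1-x_j)$. Then $Z(\zero)=Z(\one)=0$,
\[
|Z(x^i)-Z(x)|\le\pi_i\|\hat f\|_*\qquad\text{and}\qquad
\G_CZ\ge-\sum_i\pi_i^2f(i)r_i-\|\hat f\|_*U.
\]
\end{lemma}

\begin{proof}
Raising $x_i$ from $0$ to $1$ changes $Z$ by $\pi_i\sum_{j\ne i}\pi_j\hat f(i,j)(1-2x_j)$, which gives the first bound. Put $H(i,j)=x_i(1-x_j)$. For $i\ne j$, applying $\G_\emptyset$ to $x_i(1-x_j)$ gives $Q_2H(i,j)$. On the diagonal $H=0$ and $Q_2H(i,i)=r_i$. Hence
\[
\G_\emptyset Z=\sum_{i,j}\pi_i\pi_j\hat f(i,j)\,Q_2H(i,j)-\sum_i\pi_i^2f(i)r_i .
\]
The first sum vanishes, because $Q_2$ is self-adjoint and $H\cdot Q_2\hat f=0$ everywhere. Finally $|\G_CZ-\G_\emptyset Z|\le\|\hat f\|_*\sum_i\pi_ib_i=\|\hat f\|_*U$.
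\end{proof}

\subsection{Coalitions}

\begin{theorem}\label{thm:main}
For every reciprocal network and every $\kappa\ge1$ there is a coalition $C$ of $O(\kappa^6\Lambda+\kappa^{16})$ agents, and hence of $O(\kappa^6\log n+\kappa^{16})$ agents, such that for every profile $x$
\[
1-v_C(x)\le\prod_{i:\,x_i=1}\frac1{1+\kappa\pi_i}\le\frac1{1+\kappa\,\pi(x)} .
\]
\end{theorem}

\begin{proof}
Take $C$ and $f$ from Proposition~\ref{prop:sample} with $\delta=1/(100\kappa^2)$. The size bounds follow, using Lemma~\ref{lem:trace}. Put $V=\sum_{i\notin C}\pi_i^2r_i$. Lemma~\ref{lem:Z} and \eqref{eq:drifts} give $\G_CZ\ge V-\delta(3U+D)$. So $R=3\kappa W+10\kappa^2Z$ satisfies
\begin{equation}\label{eq:R}
\G_CR\ge3\kappa D+10\kappa^2V-0.1\,(3U+D).
\end{equation}
We show that
\[
\Psi(x)=e^{-R(x)}\prod_{s\in C}(1+2\kappa\pi_s)^{-x_s}
\]
is a supermartingale.

Let $\rho_i=R(x^i)-R(x)$. We have $|\rho_i|\le3.1\kappa\pi_i\le1$ for $i\notin C$, and $|\rho_i|\le0.1\pi_i$ for $i\in C$. Using $e^{-\rho}\le1-\rho+\rho^2$ for $|\rho|\le1$, we obtain
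\[
\frac{\Psi(x^i)}{\Psi(x)}-1+\rho_i\le
\begin{cases}
10\kappa^2\pi_i^2&\text{if }i\notin C,\\[2pt]
0.01\pi_i-e^{-0.1}\dfrac{2\kappa\pi_i}{1+2\kappa\pi_i}\le-0.5\pi_i&\text{if }i\in C,\ x_i=0,\\[8pt]
0.01\pi_i+2e^{0.1}\kappa\pi_i\le2.3\kappa\pi_i&\text{if }i\in C,\ x_i=1.
\end{cases}
\]
The second case uses $2\kappa/(1+2\kappa\pi_i)\ge2/3$. Multiplying by the flip rates, summing, and applying \eqref{eq:R},
\[
\frac{\G_C\Psi}{\Psi}\le-\G_CR+10\kappa^2V-0.5U+2.3\kappa D\le-0.2U-0.6\kappa D\le0 .
\]

Since $\Psi(\zero)=1$ and $\Psi\ge0$, optional stopping gives $1-v_C(x)\le\Psi(x)$. Lemma~\ref{lem:Z} also gives $|Z(x)|\le\delta\pi(x)$. So $\Psi(x)$ is at most a product over the agents with $x_i=1$, in which an outsider contributes $e^{-2.9\kappa\pi_i}$ and a member contributes $e^{0.1\pi_i}/(1+2\kappa\pi_i)$. Both factors are at most $1/(1+\kappa\pi_i)$; for the second, note that $(1+2\kappa\pi_i)/(1+\kappa\pi_i)\ge1+\pi_i/2$.
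\end{proof}

The choice $\kappa=1/(u\varepsilon)$ gives the statement in the introduction. By symmetry the same coalition can promote opinion $0$ instead.

\begin{example}
On a regular graph with $q_{ij}=w_{ij}/d_i$ and spectral gap $\gamma$, Lemma~\ref{lem:trace} gives $\Lambda\le1+2/\gamma$. On expanders, therefore, the size of the coalition does not depend on $n$.
\end{example}

\begin{example}\label{ex:whp}
If all weights are at most $1/\kappa$, the product in Theorem~\ref{thm:main} is at most $2^{-\kappa\pi(x)}$. Take $\kappa=u^{-1}\log_2n$. In any reciprocal network with uniform weights and $n$ large, $O_u(\log^{16}n)$ agents then win with probability $1-1/n$ from every profile of weight at least $u$.
\end{example}

\subsection{Single agents}

\begin{theorem}\label{thm:single}
In a reciprocal network, let the initial opinions be independent and equal to $1$ with probability $u$. The expected power $g_s$ of the single agent $s$ satisfies
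\[
g_s\ge u(1-u)\,\frac{\mu(s)-\pi_s^2}{\lambda(s)+2\pi_s}.
\]
Consequently $\max_sg_s\ge u(1-u)\bigl(1-\sum_i\pi_i^2\bigr)/(3+2\ln n)$.
\end{theorem}

\begin{proof}
Let $C=\{s\}$ and let $f$ be the indicator of $s$. Then $\|\hat f\|_*=\lambda(s)$ by Lemma~\ref{lem:max}, and $\pi_sr_s=U+D$. Lemma~\ref{lem:Z} gives
\[
\G_CZ\ge-(\pi_s+\lambda(s))U-\pi_sD.
\]
Integrate up to absorption. By \eqref{eq:drifts}, $\E\int U\,dt=g_s$ and $\E\int D\,dt=(1-\pi_s)g_s$. The function $Z$ ends at $0$, and its initial mean is $u(1-u)(\mu(s)-\pi_s^2)$. This proves the first bound. Multiply it by $\lambda(s)+2\pi_s$, sum over $s$, and use Lemma~\ref{lem:trace} to obtain the second.
\end{proof}

\section{Limits of strategic silence}\label{sec:limits}

This section shows that some growth with $n$ is unavoidable in Theorem~\ref{thm:main}, and that the theorem fails without reciprocity.

\subsection{Complete networks}

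For a network $G$ with symmetric rates and a coalition $C$, define
\[
\alpha(G,C)=\sum_iv_C(\zero^i),\qquad\beta(G,C)=\sum_i\bigl(1-v_C(\one^i)\bigr).
\]
These numbers measure how easily a lone dissenter converts a unanimous society. As $v_C\ge\pi$ and $\pi$ is uniform, $\alpha\ge1\ge\beta$, and both equal $1$ when $C=\emptyset$. We call $\ln(\alpha/\beta)$ the \emph{bias} of $(G,C)$.

\begin{proposition}\label{prop:complete}
Let $q_{ij}=1$ for all $i\ne j$, and let $1\le|C|=k<n$. Then $\alpha\le2k$ and $\beta\ge c_k$, where $c_k>0$ depends only on $k$. If the initial opinions are independent and equal to $1$ with probability $u$, the coalition loses with probability at least $(1-u)^{2k}$.
\end{proposition}

\begin{proof}
Trace the consultations backwards from an outsider. Her opinion is the maximum of the initial opinions over a random set $\xi$, which evolves as follows. For each $i\in\xi$ and $j\ne i$, at rate $1$, agent $j$ is added and, unless $j\in C$, agent $i$ is removed. Let $\nu$ be the limiting law of $\xi$, and put $\nu_t=\nu(|\xi|=t)$. Then $v_C(x)$ is the $\nu$-probability that $\xi$ contains a supporter of $1$. Hence $\alpha=\E_\nu|\xi|$ and $\beta=\nu_1$.

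The set $\xi$ always contains an outsider. Its size therefore falls from $t+1$ to $t$ at rate at least $t\max(1,t+1-k)$, and rises from $t$ to $t+1$ at rate at most $kt$. By stationarity,
\[
\max(1,t+1-k)\,\nu_{t+1}\le k\nu_t .
\]
Iterating gives $\nu_1\ge c_k$. Summing $(t+1-k)\nu_{t+1}\le k\nu_t$ over $t\ge1$ gives $\E_\nu|\xi|\le2k$. The probability of losing is $\E_\nu(1-u)^{|\xi|}$, and Jensen's inequality concludes.
\end{proof}

So $\Omega_u(\log n)$ agents can be necessary for the error $1/n$ of Example~\ref{ex:whp}. For constant error, however, a bounded coalition controls the complete network, and a different construction is needed.

\subsection{Networks that resist bounded coalitions}

We build a hierarchy in which each level slightly reduces the bias inherited from the level below. The reduction comes from cycles of length four. Throughout this subsection we fix $k$ and $B$, and all constants depend only on them. We consider $w\in[0,1]$ and parameters $\alpha\ge1\ge\beta>0$ with $b=\ln(\alpha/\beta)\le B$.

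For $u\in[0,1]$ and $\bar u=1-u$, the \emph{cycle chain} has sites $0,1,2,3$ arranged in a cycle. Site $i$ flips at rate
\[
r_i=(1-x_i)\Bigl(u+w\sum_{l\sim i}x_l\Bigr)+x_i\Bigl(\bar u+w\sum_{l\sim i}(1-x_l)\Bigr).
\]
To \emph{mark} a site is to multiply its rate by $\alpha$ when it holds $0$ and by $\beta$ when it holds $1$. For all parameter values, including $u\in\{0,1\}$, the chain has a single recurrent class. Its stationary law and the mean-zero solutions of its Poisson equations are thus smooth on the compact parameter set.

\begin{lemma}\label{lem:cycle}
There is a smooth $\gamma=\gamma(w)\ge1$, with $\gamma(0)=1$, such that each $r_i$ has stationary mean $2\gamma u\bar u$ in the unmarked chain. If only site $0$ is marked, and $p$ is the stationary mean of $x_0$, then $\sum_i(\E x_i-u)=\gamma(p-u)$. Moreover, for a constant $c>0$,
\[
\int_0^1\frac{p-u}{u\bar u}\,du\le b-c\,w^4b^3+O(w^5),
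\]
and the integral equals $b$ when $w=0$.
\end{lemma}

\begin{proof}
Let $\nu$ be the stationary law of the unmarked chain, let $y_i=x_i-u$, and let $y_A=\prod_{i\in A}y_i$. For a function $T$ of $x_1,x_2,x_3$ put
\[
J(T)=\nu\bigl[T\,(1-2x_0)r_0\bigr]=\nu\bigl[T\,\bigl(w(y_1+y_3)-(1+2w)y_0\bigr)\bigr].
\]

\emph{Linear functions.} We have $J(1)=0$ because $\nu(y_i)=0$. Stationarity of $y_0y_i$, together with the symmetry that exchanges $0$ and $i$, gives $J(y_i)=0$ for $i\ne0$. Thus $\nu(y_0y_i)=u\bar u\,h_i$, where $h$ is the unique solution of
\[
h_0=1,\qquad(1+2w)h_i=w(h_{i-1}+h_{i+1})\quad(i\ne0).
\]
In particular $h_1=h_3=w+O(w^2)$ and $h_2=O(w^2)$. Summing the equations shows that $\gamma=\sum_ih_i$ equals $1+2w(1-h_1)$, so that $\nu(r_i)=2\gamma u\bar u$. In the marked chain the means of $y_1,y_2,y_3$ obey the same equations. They are therefore $h_i(p-u)$, which proves the second claim.

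\emph{Higher moments.} Stationarity gives
\[
|A|\,\nu(y_A)=w\sum_{i\in A}\sum_{l\sim i}\nu\bigl((y_l-y_i)\,y_{A\setminus\{i\}}\bigr).
\]
At $w=0$ the $y_i$ are independent and centred. So a monomial in which some variable appears exactly once has mean $O(w)$. It follows that $\nu(y_A)=O(w^2)$ for $|A|\ge3$, and that $J(y_A)=O(w^2)$ for $A\subseteq\{1,2,3\}$ with $|A|\ge2$. Since $y_i^2=u\bar u+(1-2u)y_i$, the same equation gives $3\nu(y_0y_1y_3)=2w^2u\bar u(1-2u)+O(w^3)$. Hence
\begin{equation}\label{eq:J}
J(y_1y_3)=\tfrac23w^2u\bar u(2u-1)+O(w^3).
\end{equation}

\emph{An identity for $p$.} Let $\omega=\alpha u+\beta\bar u$ and $p_0=\alpha u/\omega$. Let $\A$ be the marked generator, and let $T$ be the mean-zero solution of $\A T=p-x_0$. Write $T=x_0T_1+(1-x_0)T_0$, with $T_0$ and $T_1$ functions of $x_1,x_2,x_3$. Integrate the equation against $(\alpha x_0+\beta(1-x_0))\nu$. The flips of site $0$ contribute $\alpha\beta J(T_1-T_0)$. By stationarity of $x_0T_1$ and $(1-x_0)T_0$ under $\nu$, the other flips contribute $-\alpha J(T_1)+\beta J(T_0)$. So
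\begin{equation}\label{eq:tilt}
\omega(p-p_0)=\alpha(\beta-1)J(T_1)-\beta(\alpha-1)J(T_0).
\end{equation}

\emph{Expansion.} Write $\A=\A_0+w\A_1$ and $T=T^{(0)}+wT^{(1)}+w^2T^{(2)}+O(w^3)$. Put $z=x_0-p_0$ and $d=\alpha-\beta$. The operator $\A_0$ multiplies $y_A$ by $-|A|$ and $zy_A$ by $-(\omega+|A|)$, for $A\subseteq\{1,2,3\}$. Only the site-$0$ part of $\A_1$ can raise the multilinear degree in $y_1,y_2,y_3$. That part kills $y_A$, and multiplies the coefficient of $z$ by
\[
(\alpha\beta/\omega-dz)(y_1+y_3)+(\text{a function of }x_0).
\]
Solving order by order, $T^{(0)}$ is $z/\omega$ up to a constant, and the parts of highest degree in $T^{(1)}$ and $T^{(2)}$ are
\[
\frac1\omega\Bigl(\frac{\alpha\beta}\omega-\frac{dz}{1+\omega}\Bigr)(y_1+y_3)
\quad\text{and}\quad
\frac{-2d}{\omega(1+\omega)}\Bigl(\frac{\alpha\beta}{2\omega}-\frac{dz}{2+\omega}\Bigr)y_1y_3 .
\]
The last bracket equals $\beta(\alpha+2)/(4+2\omega)$ at $x_0=1$ and $\alpha(\beta+2)/(4+2\omega)$ at $x_0=0$. The functional $J$ kills all terms of degree at most one and is $O(w^2)$ on the others. Since $(\beta-1)(\alpha+2)-(\alpha-1)(\beta+2)=-3d$, equations \eqref{eq:J} and \eqref{eq:tilt} yield
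\begin{equation}\label{eq:p}
\frac{p-p_0}{u\bar u}=\frac{2\alpha\beta d^2\,(2u-1)}{\omega^2(1+\omega)(2+\omega)}\,w^4+O(w^5).
\end{equation}
The error is uniform in $u$, because $p-p_0$ is smooth and vanishes at $u=0$ and $u=1$.

Finally, $\int_0^1(p_0-u)/(u\bar u)\,du=\int_0^1(d/\omega)\,du=b$. The reciprocal of the denominator on the right of \eqref{eq:p} decreases in $u$, with slope at most $-c'd$ for a constant $c'>0$. Its integral against $2u-1$ is therefore at most $-c'd/6$. As $d\ge e^{-B}b$, the lemma follows.
\end{proof}

Let $m$ be a large multiple of $4$. The network $H$ has $m$ sites, divided into cycles of length four. It has rate $1/m$ between any two sites, and an additional rate $w$ along each cycle edge. We run the voter model on $H$ with at most $k$ marked sites. Site $s$ has parameters $\alpha_s,\beta_s$, equal to $1$ if it is unmarked, and $b_s=\ln(\alpha_s/\beta_s)\le B$. A marked site holding $0$ is heard with a fixed probability that is at least $1-k/m$. Let $V(x)$ be the probability of reaching $\one$, and define
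\[
\alpha'=\sum_s\alpha_sV(\zero^s),\qquad\beta'=\sum_s\beta_s\bigl(1-V(\one^s)\bigr),\qquad b'=\ln(\alpha'/\beta').
\]

\begin{lemma}\label{lem:gadget}
Up to additive errors $O(m^{-1}\ln m)$, the following hold:
\begin{enumerate}[nolistsep,label=$(\roman*)$]
\item $b'\le\sum_sb_s+O(w)$;
\item $b'\le b_s-c\,w^4b_s^3+O(w^5)$ if $s$ is the only marked site;
\item $V(x)\le|x|/m+O(b')$ for all $x$, where $|x|=\sum_ix_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=|x|/m$. We first ignore the hearing probabilities. Each cycle then has exactly the rates of the cycle chain with parameter $u$. Let $\A_u$ be the generator of these chains with $u$ frozen, and let $\G$ be the true generator. Define
\[
\Delta=\sum_s\bigl[(\alpha_s-1)(1-x_s)+(1-\beta_s)x_s\bigr]r_s\ge0,
\]
and for each unmarked cycle $O$ put $r_O=\sum_{i\in O}r_i$. For smooth $\varphi$, symmetry of the rates gives
\[
\G\varphi(u)=\frac{\varphi'(u)}m\,\Delta+\frac{\varphi''(u)}{2m^2}\sum_Or_O+O(m^{-2}).
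\]
Under $\A_u$, the number of ones in the marked cycles has drift $\Delta+\sum_i(u-x_i)$, the sum being over those cycles. So the stationary mean of $\Delta$ is $\bar\Delta(u)=\sum_i(\E x_i-u)$. It is smooth and nonnegative, and it vanishes at $0$ and $1$. The mean of $r_O$ is $8\gamma u\bar u$.

Choose $\varphi$ with $\varphi(0)=0$, $\varphi(1)=1$ and $\gamma u\bar u\,\varphi''+\bar\Delta\,\varphi'=0$. It is smooth and concave, and
\[
I=\ln\frac{\varphi'(0)}{\varphi'(1)}=\int_0^1\frac{\bar\Delta(u)}{\gamma u\bar u}\,du.
\]
Let $\chi$ and $\chi_O$ be the mean-zero solutions of $\A_u\chi=\bar\Delta-\Delta$ and $\A_u\chi_O=8\gamma u\bar u-r_O$. The first depends only on $u$ and the marked cycles, and the second only on $u$ and $O$. Put
\[
F(x)=\varphi(u)+\frac{\varphi'(u)}m\,\chi+\frac{\varphi''(u)}{2m^2}\sum_O\chi_O .
\]
The correction terms vanish at $\zero$ and $\one$.

We claim that $\G F=O(m^{-2})$. With $u$ frozen, the corrections replace $\Delta$ and $r_O$ by their means, and these cancel up to $O(m^{-2})$ by the choice of $\varphi$. The motion of $u$ has drift and variance rate $O(1/m)$, and it acts on corrections whose derivatives are $O(1/m)$. The simultaneous change of $u$ and of a cycle contributes $O(m^{-2})$ for the marked cycles and $O(m^{-3})$ for each other cycle. Restoring the hearing probabilities alters the rates by $O(1/m)$ in total, while each flip changes $F$ by $O(1/m)$. This proves the claim. Hence $|V(x)-F(x)|=O(m^{-2})\,\E_xT$, where $T$ is the absorption time.

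The count $|x|$ rises at least as fast as it falls, and it falls at rate $\Omega(|x|(m-|x|)/m)$. Let $\Phi(0)=\Phi(1)=0$, and let $\Phi$ have second difference $m/(l(m-l))$ at each $0<l<m$. Its increments are nonnegative and $O(\ln m)$, and $\G\Phi(|x|)=\Omega(1)$ before absorption. Thus
\[
\E_xT=O\bigl(V(x)\Phi(m)-\Phi(|x|)\bigr).
\]
This is $O(m\ln m)$ in general, $O(V(x)\,m\ln m)$ if $|x|=1$, and $O(\ln m)$ if $|x|=m-1$.

For $s$ in an unmarked cycle, $F(\zero^s)=\varphi'(0)/m+O(m^{-2})$ and $1-F(\one^s)=\varphi'(1)/m+O(m^{-2})$. For the at most $4k$ other sites both quantities are $O(1/m)$. Up to $O(m^{-1}\ln m)$ we therefore have $\alpha'=\varphi'(0)$, $\beta'=\varphi'(1)$, $b'=I$ and $V(x)=\varphi(u)$. At $w=0$ the sites are independent under $\A_u$, so $I=\sum_sb_s$, and smoothness in $w$ gives $(i)$. Lemma~\ref{lem:cycle} gives $(ii)$, and $\varphi(u)\le e^Iu$ gives $(iii)$.
\end{proof}

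\begin{theorem}\label{thm:lower}
For every $k$ there are arbitrarily large networks with symmetric rates in which
\[
v_C(x)\le\pi(x)+O_k\bigl((\ln n)^{-1/16}\bigr)
\]
for every coalition $C$ of at most $k$ agents and every profile $x$.
\end{theorem}

\begin{proof}
Let $b_0$ bound the bias of coalitions of size at most $k$ in complete networks with more than $k$ agents (Proposition~\ref{prop:complete}), and put $B=kb_0+5k^2$. For small $\varepsilon>0$, let $m$ be the least multiple of $4$ above $\varepsilon^{-16}$, and let $w=c_1\varepsilon^3$ with $c_1>0$ a small constant.

Let $G_0$ be the complete network on $m$ agents. To form $G_{l+1}$, replace each site of $H$ by a copy of $G_l$. Join every agent of copy $s$ to every agent of copy $s'\ne s$ at rate $\theta_lq^H_{ss'}/|G_l|$, where $q^H$ denotes the rates of $H$. Call a copy \emph{occupied} if it meets $C$.

As $\theta_l\to0$, the copies become unanimous between successive consultations across copies, with probability tending to $1$. In the limit their opinions follow the marked process on $H$, in which $\alpha_s$ and $\beta_s$ are the values of $\alpha$ and $\beta$ for copy $s$ and its share of $C$. An occupied copy holding $0$ is heard with probability at least $1-k/|G_l|\ge1-k/m$. Consequently the absorption probabilities converge, and the bias of $(G_{l+1},C)$ tends to $b'$. There are finitely many coalitions and profiles, so we may fix $\theta_l>0$ that makes all these approximations as accurate as we wish.

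By Lemma~\ref{lem:gadget} there is then an $\eta=\Theta(\varepsilon^{15})$ with the following property. Suppose that the parts of a copy have biases at most $B$. Then the bias of the copy is at most the sum of their biases plus $\varepsilon$. If only one part is occupied, and it has bias $b\ge\varepsilon$, then the copy has bias at most $b-\eta$.

Consider $G_L$ with $L=k\lceil B/\eta\rceil+k$, and fix $C$. Define the \emph{excess} of a copy of bias $b$ as $(b-2\varepsilon)_+$. A copy with one occupied part of excess $e$ has excess at most $(e-\eta)_+$. A copy with several occupied parts, which we call a \emph{merger}, has excess at most the sum of their excesses plus $2k\varepsilon$. There are at most $k-1$ mergers in the whole hierarchy. By induction on the level, the total excess never exceeds $kb_0+2k^2\varepsilon$, so all biases stay below $B$. Some $\lceil B/\eta\rceil$ consecutive levels contain no merger, and after them the total excess is zero. Hence $(G_L,C)$ has bias $O_k(\varepsilon)$.

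Start from any profile $x$. Each unoccupied copy of $G_{L-1}$ first becomes unanimous for $1$ with probability equal to its fraction of ones, up to the approximation above. At most $k$ of the $m$ copies are occupied. Lemma~\ref{lem:gadget}$(iii)$ thus gives $v_C(x)\le\pi(x)+O_k(\varepsilon)$. Finally, $\ln n=(L+1)\ln m\le\varepsilon^{-16}$ for small $\varepsilon$.
\end{proof}

\subsection{Networks without reciprocity}

A directed network can make its agents read silence as bad news, much like the sceptical receivers of disclosure theory \cite{Milgrom81}.

\begin{proposition}\label{prop:directed}
For all $m\ge1$ and $\varepsilon>0$ there are a network on $3m+2$ agents and a profile $x$ with $\pi(x)\ge1/2-\varepsilon$ such that $v_C(x)\le m/(2m-|C|)+\varepsilon$ whenever $|C|<m$.
\end{proposition}

\begin{proof}
The agents are $a$, $b$, and $A_j,B_j,Z_j$ for $1\le j\le m$. Let $R$ be large. Agent $a$ consults each $B_j$, and $b$ consults each $A_j$, at rate $1/m$. Each $B_j$ consults $b$ at rate $R^2$. Each $A_j$ consults $a$ at rate $R^2$ and every $Z_l$ at rate $R$. Each $Z_l$ consults $a$ at rate $R^{-1/2}$. In the profile $x$, exactly $a$ and the $A_j$ hold $1$.

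In an excursion from $a$, the walk spends mean time $1$ at $a$, mean time $1$ at $b$, and mean time $O(mR^{-1/2})$ elsewhere. So $\pi(x)\to1/2$ as $R\to\infty$.

With probability at least $(m-|C|)/(2m-|C|)$, agent $a$ consults some $B_j\notin C$, and so adopts $0$, before $b$ consults anyone. Within further time $O(1/R)$ in expectation, every $A_j$ consults some $Z_l\notin C$. With probability tending to $1$, agent $b$ consults nobody in this further time and no $Z_l$ has consulted anyone so far. The profile is then $\zero$.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

In asynchronous games of influence on reciprocal networks, with sincere outsiders, logarithmically many truthful agents can decide the consensus, provided their opinion starts with a constant share of the weight. Bounded coalitions cannot always do so. For uniform weights and uniformly random opinions, the power of the best placed single agent in the most resistant network lies between $\Omega((\log n)^{-1})$ and $O((\log n)^{-1/16})$, the upper bound holding for infinitely many $n$.

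Several questions remain open. First, we have not determined the exact exponent for a single agent, nor the exact growth of the smallest controlling coalition, and we made no attempt to optimise the powers of $\kappa$. Second, the networks of Theorem~\ref{thm:lower} use widely separated rates, and we do not know whether unweighted graphs can resist bounded coalitions. Third, Proposition~\ref{prop:directed} relies on a carefully chosen profile, so directed networks might still be controllable from independent random opinions. Finally, our results concern pairwise conversations. It would be interesting to know which other aggregation procedures, including the synchronous ones of \cite{GLP16}, leave so much power to so few.

\end{document}
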